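# A Tight Depth–Width Law for Tuning Only Batch Normalization in Frozen Gaussian ReLU CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning only the scales and shifts of its normalization layers lets a frozen random network represent a target with $L$ layers and $d$ channels. Known constructions use at least $2L$ layers. We determine the cost of using fewer, for ReLU CNNs with stride one and circular padding, which include fully-connected networks. Fix the kernel size and $1\le k\le L$, and let $d$ grow. A frozen Gaussian network with $L+k$ layers then needs
$$\Theta\big(d^{\,1+\lceil L/k\rceil}\big)$$
channels. With high probability, this many suffice to represent every target exactly. Below this order, with high probability, a Gaussian target with zero biases cannot be approximated to arbitrary accuracy, even with unbounded normalization parameters and fixed skip connections. In particular, for $L\ge2$, saving one of the $2L$ layers raises the cost from $d^2$ to $d^3$, and depth $L+1$ costs $d^{L+1}$. The barrier depends on the weight distribution: if random filters are repeated within layers, $O(d^2)$ channels suffice at depth $L+1$.

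## 1 Introduction

Batch Normalization (BN) (Ioffe & Szegedy, 2015) gives each channel a trainable scale and shift. Frankle et al. (2021) found that training these parameters alone yields considerable accuracy in networks with frozen random weights, although a gap to full training remains.

Giannou et al. (2023) and Burkholz (2024) explained the positive part of this finding. Two frozen layers can reproduce any target layer if the first has about as many channels as the target layer has weights. This suggests that one normalization parameter can replace one trainable weight. Yet the argument doubles the depth. It does not cover a frozen network that is only moderately deeper than the network it should match.

The same issue arose for strong lottery tickets, where the doubling turned out to be unnecessary: weight pruning succeeds with one additional layer and logarithmic overparameterization (Burkholz, 2022). Can normalization parameters also do without the additional depth?

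For independent Gaussian weights they cannot, and we determine the cost up to constant factors. With $k$ additional layers, one can cut the target into $k$ groups of at most $r=\lceil L/k\rceil$ consecutive layers. The required number of channels is of order $d^{1+r}$, which is the number of *paths* through such a group. Paths and weights coincide only if each group is a single layer.

**Contributions.** All results concern ReLU networks. Asymptotic statements keep the depth and kernel size fixed.

1. We construct Gaussian sources with $L+k$ layers and $O(d^{1+r})$ channels that, with high probability, represent all targets exactly.
2. We prove a matching lower bound for generic fully-connected targets that have a *vertex*, an input at which a constant fraction of the pre-activations in every layer vanish and enough others are positive. It holds for almost all frozen weights and gives a positive, though not explicit, lower bound on the approximation error.
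3. We show that Gaussian targets with zero biases have such a vertex with high probability. The resulting law therefore describes typical random targets, including CNNs.
4. We give a distribution of dependent frozen weights for which depth $L+1$ and four channels per target weight suffice with high probability.

### 1.1 Related work

**Training only BN.** Giannou et al. (2023) proved the two-layers-for-one result for fully-connected ReLU networks. Burkholz (2024) extended it to CNNs and further activation functions. Both also study how to reduce the width with still more layers. Neither treats depths below $2L$. Their construction is the case $k=L$ of ours, and we use it once per group.

**Lottery tickets.** Malach et al. (2020) and Pensia et al. (2020) prune sources of depth $2L$. Burkholz (2022) reaches depth $L+1$ by keeping several copies of each target neuron. We borrow this idea for the upper bound. Pruning can treat the outgoing connections of a copy separately, whereas a scale acts on all of them at once. For this reason, our numbers of copies multiply across layers.

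**Lower bounds.** Yehudai & Shamir (2019) prove limitations of random features, and Ferré et al. (2026) prove limitations of neuron pruning with one hidden layer. Grillo & Montúfar (2026) separate an open set of deep networks from shallower networks with generic parameters. Safran (2026) proves an exponential hierarchy between adjacent depths for specially constructed targets. His proof, which builds on Safran et al. (2024), repeatedly restricts the input to a region where the competitor's first layer is affine. We use this principle too. Our competitor, however, is deeper and wider than the target. The new task is to bound how many neurons of the *next frozen layer* remain nonlinear after each restriction.

## 2 Approximation with fewer layers

### 2.1 Background and notation

Let $\phi(x)=\max\{x,0\}$. Convolutions have stride one and circular padding, and all input entries lie in $[-1,1]$. Fully-connected networks are the case of one pixel and kernel size one.

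The *target* $f=x^{(L)}$ has $d$ channels in its input and in every layer. Its kernels have a common shape with $K$ entries, and
$$x^{(l)}=\phi\big(A^{(l)}*x^{(l-1)}+b^{(l)}\big),\qquad l=1,\dots,L.$$
A network is *Gaussian* if its weights are independent centered Gaussians with a common positive variance within each layer. A *random target* is Gaussian with zero biases, as in He initialization.

The *source* $f_\theta=y^{(T)}$ has input $y^{(0)}=x^{(0)}$ and layers
$$h^{(t)}=\gamma^{(t)}\odot\big(W^{(t)}*y^{(t-1)}\big)+\beta^{(t)},\qquad y^{(t)}=\phi(h^{(t)})+\sum_{t'<t}Z^{(t,t')}*y^{(t')}. \tag{1}$$
Only the channelwise scales and shifts $\theta=(\gamma,\beta)$ are tuned. They are arbitrary real numbers and absorb the fixed inference statistics of BN. The *architecture* specifies the widths, the kernel sizes and the fixed skip tensors $Z^{(t,t')}$. It is *plain* if the skip tensors vanish.

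The *size* $N$ is the total number of channels in layers $1,\dots,T$, so there are $2N$ trainable parameters. At fixed depth, size and maximal width agree up to a constant factor. The *error floor* is
$$\operatorname{err}(f,W)=\inf_\theta\,\sup_x\,\|f_\theta(x)-f(x)\|.$$
Unless stated otherwise, $T=L+k$ with $1\le k\le L$, and $r=\lceil L/k\rceil$.

### 2.2 One additional layer for several target layers

Suppose that a source layer should contain $c$ scaled copies of target channels. Its filters are frozen, so its effective weights must come from the scales of the preceding layer. Each of the $d$ incoming target channels imposes $Kc$ equations, which about $Kc$ copies of that channel can solve. The width therefore grows by a factor of order $Kd$ with each step towards the input. An additional layer, operated in its linear regime, stops this growth.

**Theorem 2.1** (Sufficient size). *There is a plain architecture with $L+k$ layers and size $N\le kd\,(4Kd)^r$ with the following property. With probability at least $1-Lde^{-d/2}$ over its Gaussian weights, it represents every target exactly for suitable $\theta$.*

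Wider hidden layers work as well, because surplus channels can be switched off. All proofs are in the appendix.

### 2.3 A matching size requirement

A source need not copy the target's neurons. It could use different neurons in different input regions, or exploit cancellations between diverging scales. We show that no such strategy improves the order of the size.

An *$n$-vertex* of a fully-connected target is a point of $(-1,1)^d$ at which:

- every layer has at least $n$ zero pre-activations;
- every layer has at least as many positive pre-activations as the whole network has zero ones.

**Theorem 2.2** (Necessary size). *Consider fully-connected networks. For Lebesgue-almost all target weights, the following holds for all target biases. Suppose that the target has an $n$-vertex and that $\nu=\lfloor n/(2\cdot17^L)\rfloor\ge1$. Then every architecture with $L+k$ layers and size*
$$N\le\min\{\nu^{\,r+1},\,2^\nu\}$$
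*has $\operatorname{err}(f,W)>0$ for almost all $W$. For architectures with at most $L$ layers, the condition $N\le2^\nu$ suffices.*

The proof passes through the target layer by layer, restricting the input to smaller and smaller sets near the vertex. It tracks the neurons of the earliest source layer that is still nonlinear. After a suitable restriction, at most $N/\nu$ of them remain. Passing one target layer and one source layer divides their number by $\nu$. Once at most $\nu$ are left, we can linearize a source layer without passing a target layer. A small source thus uses up its $k$ additional layers too early.

Vertices are typical.

**Lemma 2.3** (Vertices of random targets). *For every $L$ there is $c>0$ such that, for all large $d$, a fully-connected random target has a $\lfloor cd\rfloor$-vertex with probability at least $1-e^{-cd}$.*

### 2.4 Trade-off between width and depth

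**Theorem 2.4** (Tight law). *Fix $K$ and $1\le k\le L$. There are $c,C>0$ such that the following hold for all large $d$.*

*(i) A plain Gaussian source with $L+k$ layers and size at most $Cd^{\,1+\lceil L/k\rceil}$ represents every target exactly, with probability at least $1-e^{-cd}$.*

*(ii) With probability at least $1-e^{-cd}$, a random target $f$ has the following property. Every architecture with $L+k$ layers and size at most $cd^{\,1+\lceil L/k\rceil}$ has $\operatorname{err}(f,W)>0$ for almost all $W$.*

Part (ii) applies to all frozen weights that have a joint density and are independent of the target. It places no restriction on the source's kernel sizes or on how its channels are distributed over the layers. The exponent changes in steps:

| Additional layers | Necessary and sufficient size |
|---|---|
| $k=L$ | $\Theta(d^2)$ |
| $L/2\le k<L$ | $\Theta(d^3)$ |
| $L/3\le k<L/2$ | $\Theta(d^4)$ |
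| $k=1$ | $\Theta(d^{L+1})$ |

**Implications.** The target has $\Theta(d^2)$ parameters in every row, so counting degrees of freedom gives the correct order only in the first. The depth $2L$ of the known constructions cannot be lowered by even one layer without losing a factor of order $d$. Skip connections of the form (1) do not remove this loss.

### 2.5 Dependent frozen weights

Burkholz (2024) suggested that suitable random distributions might reduce the number of trainable parameters. At small depth the possible gain is large. The construction above is expensive because copies of one neuron start from unrelated filters. Sharing these filters removes that cost.

**Theorem 2.5** (Repeated filters). *There is a plain architecture with $L+1$ layers and size at most $4LKd^2$ with the following property. Let its layers $2,\dots,L$ each consist of $d$ independent Gaussian filters, each repeated $4Kd$ times, and let its other two layers be Gaussian. With probability at least $1-Lde^{-d/2}$, it represents every target exactly.*

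These weights have no joint density, so the lower bound does not apply. A change of initialization that does not depend on the target thus reduces the size at depth $L+1$ from $\Theta(d^{L+1})$ to $O(d^2)$.

## 3 Conclusions

We have determined, up to constant factors, the size that frozen Gaussian ReLU networks need at every depth from $L+1$ to $2L$. Normalization parameters replace weights at a constant rate only at the upper end of this range. Repeating random filters restores that rate at depth $L+1$.

The constants depend on the depth, and we do not estimate the error floor. Determining the required size for a prescribed error, and for smooth activation functions, remains open.

## A Appendix

### A.1 Proof of Thm. 2.1

*Statement.* With probability at least $1-Lde^{-d/2}$, a Gaussian source with $L+k$ layers and size at most $kd(4Kd)^r$ represents all targets.

*Proof.* Split the target into $k$ nonempty groups of at most $r$ consecutive layers. It suffices to reproduce a group with layers $1,\dots,q$ from its input $x^{(0)}$, using source layers numbered $0,\dots,q$.

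For $i\ge1$, source layer $i$ has $c_i=d(4Kd)^{q-i}$ channels. Distribute them evenly among the $d$ channels of target layer $i$, and write $\pi(a)$ for the target channel assigned to $a$. Layer $0$ has $Kdc_1$ channels. The total is at most $d(4Kd)^q$. Layer $1$ has kernel size one, and all other layers have the target's kernel shape.

We arrange that channel $a$ of layer $i\ge1$ outputs $\gamma^{(i)}_a x^{(i)}_{\pi(a)}$, where $\gamma^{(i)}_a\ge0$ and $\gamma^{(q)}_a=1$. By positive homogeneity of $\phi$, a suitable shift achieves this for any nonnegative scale, provided that the convolution feeding $a$ equals $(A^{(i)}*x^{(i-1)})_{\pi(a)}$ up to a constant.

For $i\ge2$, this condition holds if, for every target channel $j$,
$$\sum_{a':\,\pi(a')=j}\gamma^{(i-1)}_{a'}\,W^{(i)}_{:,a'}=\big(A^{(i)}_{\pi(a),j}\big)_a\in\mathbb R^p,\qquad p=Kc_i. \tag{2}$$
The left side combines $4p$ independent Gaussian vectors. Their nonnegative combinations fill $\mathbb R^p$ unless the vectors lie in a common closed half-space through the origin. By Wendel (1962), the latter event has probability
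$$2^{-(4p-1)}\sum_{e<p}\binom{4p-1}{e}\le e^{-p/2}\le e^{-d/2},$$
where we used Hoeffding's inequality. There are at most $Ld$ such events, and none depends on the target.

For $i=1$, choose the shifts of layer $0$ so large that its ReLUs act as the identity on the bounded input set. Up to a constant, layer $1$ then applies the filter
$$\sum_a\gamma^{(0)}_a\,W^{(1)}_{:,a}\otimes W^{(0)}_{a,:}\in\mathbb R^{c_1}\otimes\mathbb R^{Kd}.$$
These $Kdc_1$ tensors form a basis almost surely. Indeed, their determinant is a polynomial in the weights, and it is nonzero when they are the products of standard basis vectors. So $\gamma^{(0)}$ can produce the required filter. $\square$

### A.2 Proof of Thm. 2.2

*Statement.* A generic target with an $n$-vertex has a positive error floor for almost all frozen weights if $N\le2^\nu$ and either $T\le L$, or $T=L+k$ and $N\le\nu^{r+1}$.

We use the following dimension principle.

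**(D)** *Consider a semialgebraic family of linear subspaces of $\mathbb R^e$, indexed by a semialgebraic subset of $\mathbb R^p$. If every member has codimension greater than $p$, then the closure of their union is a null set.*

Indeed, the set of pairs (index, vector in the subspace) has dimension less than $e$. Neither projection nor closure increases semialgebraic dimension (Bochnak et al., 1998).

#### Step 1: Coordinates at a vertex

Consider disjoint sets $I_l,P_l$ of neurons in each target layer, with $\sum_j|I_j|\le|P_l|$ for all $l$. Let $\Lambda_l$ be the matrix of sums of weight products over the paths from the input to $I_l$ whose intermediate neurons lie in the sets $P_j$. For $j<l$, define $B_{lj}$ in the same way for paths from $I_j$ to $I_l$. Stack these matrices as
$$\Lambda=(\Lambda_l)_{l\le L},\qquad B^{(l)}=(B_{jl})_{j>l}.$$
The matrix $B^{(l)}$ has $m_l=\sum_{j>l}|I_j|$ rows. For almost all target weights and all choices of the sets, the following hold:

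- **(G1)** $\Lambda$ is surjective.
- **(G2)** $B^{(l)}$ maps every $m_l$-dimensional subspace spanned by rational vectors onto $\mathbb R^{m_l}$. In particular, any $m_l$ of its columns form a basis.

These conditions require countably many polynomials to be nonzero, so it suffices to satisfy each requirement for one choice of weights.

For (G1), join the neurons of $\bigcup_l I_l$ to the input by disjoint paths through the sets $P_j$. Give these paths unit weights and set all other weights to zero. For (G2), use such paths from layer $l+1$ to the neurons of $\bigcup_{j>l}I_j$. Then $B^{(l)}$ is the matrix of weights from $I_l$ to their starting points, which we may choose freely.

Now let $x^*$ be the vertex, with zero sets $I_l$ and positive sets $P_l$. On the slice $x=x^*+\Lambda^+\xi$, where $\Lambda^+$ is a fixed right inverse, the pre-activations $u_l$ of $I_l$ satisfy
$$u_l=\xi_l+\sum_{j<l}B_{lj}\,\phi(u_j) \tag{3}$$
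for small $\xi$. Every small $(u_1,\dots,u_L)$ is attained by a small $\xi$. We may therefore move to a nearby vertex at which surplus zeros have become negative, and redefine the coordinates there, so that
$$|I_l|=n_l:=32\nu\cdot17^{L-l}\le n.$$
Then
$$m_l\le n_l/16,\qquad \nu\le n_l/32. \tag{4}$$
We call $I_l$ the $l$-th *block*.

#### Step 2: States, moves and critical neurons

A *state* consists of a block $l$, a nonempty set $R\subseteq I_l$, and a small base point $\xi$ at which $(u_l)_R$ and $u_{l+1},\dots,u_L$ vanish. Only $(\xi_l)_R$ and $\xi_{l+1},\dots,\xi_L$ are free. We write their displacements from the base point as $(u,z)\in\mathbb R^R\times\mathbb R^m$, where $m=m_l$.

Let $B$ consist of the columns $B_p$, $p\in R$, of $B^{(l)}$. By (3), the later blocks vanish whenever $z=-B\phi(u)$.

A *move along* $M\subseteq R$ shifts the base point by $(u,-B\phi(u))$, where $u$ is small and supported on $M$, and then fixes the coordinates in $M$. The result is a state with set $R\setminus M$. If $M=R$ and $l<L$, the result is instead a state in block $l+1$ with set $I_{l+1}$.

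In every state the target is non-affine on every neighborhood of the base point. Indeed, along a free coordinate of $\xi_L$, one of its outputs is a ReLU of the displacement.

Suppose now that $\operatorname{err}(f,W)=0$, and fix a sequence of parameters $\theta$ along which $f_\theta\to f$ uniformly. We suppress the sequence index. Limits and $o(\cdot)$ refer to this sequence, and we pass to subsequences finitely many times without renaming.

A source neuron is *stable* if, on some fixed neighborhood of the base point in the free coordinates, its pre-activation is eventually nonnegative throughout or eventually nonpositive throughout. We make all moves small enough to preserve stability.

We maintain a layer index $t$, the *front*, such that all neurons in earlier layers are stable. We must always have
$$t\le T. \tag{5}$$
Otherwise $f_\theta$ would eventually be affine on a fixed neighborhood, and so would its limit $f$.

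Near the base point, each pre-activation $a$ in the front is affine. Along a subsequence, either $a$ is always zero, or $a/\|a\|$ converges to a nonzero affine function $\bar a$. Here $\|a\|$ is the norm of the coefficient vector, including the constant term. We call the neuron *critical* if $a\ne0$ and $\bar a(0)=0$. Equivalently, $\nabla a\ne0$ and $a(0)=o(\|\nabla a\|)$. Its *limit form* $\bar a$ is then a nonzero linear form. All other neurons in the front are stable.

The next two lemmas assume $N\le2^\nu$. They hold outside a null set of frozen weights that does not depend on the sequence.

#### Step 3: Thinning the front

**Lemma A.1.** *Let $|R|\ge n_l/2$, and let $N_{<t}$ be the number of neurons in layers $1,\dots,t-1$. There is a move along $n_l/4$ coordinates after which:*

*(a) the limit forms of all critical neurons in the front depend on $u$ only;*

*(b) at most $N_{<t}/\nu$ neurons in the front are critical;*

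*(c) none is critical if at most $\nu$ were critical before.*

*Proof.* Take any $M\subseteq R$ of size $n_l/4$. For $s\in\{0,1\}^M$, let $C_s$ be the cone of displacements $(u,-B\phi(u))$ where $u$ has support exactly $M$, and $u_p>0$ precisely when $s_p=1$. On $C_s$, a limit form $\mu\cdot u+\lambda\cdot z$ equals
$$\sum_{p\in M}(\mu_p-s_p\,\lambda\cdot B_p)\,u_p.$$

If $\lambda\ne0$, then by (G2) fewer than $m$ of the numbers $\lambda\cdot B_p$ vanish. The form therefore vanishes identically on at most $2^m$ cones. If $\lambda=0$ and $\mu_M\ne0$, it vanishes identically on none.

By (4), $N2^m<2^{|M|}$. Some cone thus contains arbitrarily small points at which all limit forms of these two types are nonzero. Moving to such a point makes their neurons stable. The surviving critical neurons have $\lambda=0$ and $\mu_M=0$, and they keep their limit forms. This proves (a) for every $M$.

If at most $\nu$ neurons were critical, let $M$ contain one index with $\mu_p\ne0$ for each form with $\lambda=0$. Then none survives, which proves (c) and also (b) in this case.

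Otherwise, we choose $M$ by maximal volume, as in Gu & Eisenstat (1996). Let $Y$ be the derivative of $y^{(t-1)}$ with respect to $u$ before the move. If $Y=0$, no neuron survives for any $M$. If $Y\ne0$, put $e=\min\{\nu,\operatorname{rank}Y\}$, and choose a set $M_0$ of $e$ columns of maximal $e$-dimensional volume. Along a subsequence, $M_0$ is constant. Take $M\supseteq M_0$.

Let $V$ be the span of the chosen columns. For $p\in M_0$, let $\rho_p$ be the distance of $Y_p$ from the span of the other chosen columns, and put $\rho=\min_p\rho_p$. Write any further column as $\sum_{p\in M_0}\kappa_pY_p+v$ with $v\perp V$. Exchanging it for $Y_p$ multiplies the volume by $(\kappa_p^2+\|v\|^2/\rho_p^2)^{1/2}$. Maximality gives $|\kappa_p|\le1$ and $\|v\|\le\rho$.

Hence every row vector $w$ satisfies
$$\|wY\|_\infty\le\|wY_{M_0}\|_1+\rho\|w\|,\qquad \|\operatorname{proj}_Vw\|\le\|wY_{M_0}\|_1/\rho. \tag{6}$$
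The second inequality holds because the dual basis of the chosen columns in $V$ has norms $1/\rho_p$. If $e<\nu$, then all columns lie in $V$, and the term $\rho\|w\|$ can be omitted.

The row $w$ of $W^{(t)}$ that belongs to a survivor satisfies $wY\ne0$ and $\|wY_{M_0}\|_1=o(\|wY\|_\infty)$. This is impossible if $e<\nu$. If $e=\nu$, then (6) gives $\|wY_{M_0}\|_1=o(\rho)$, and hence $\operatorname{proj}_Vw\to0$.

Let $H$ be the set of survivors. We have shown that $W^{(t)}$ is a limit of matrices whose rows in $H$ are orthogonal to $V$. For each $V$, this is a linear condition of codimension $\nu|H|$. Given the earlier frozen weights, the activation pattern and $M_0$, the space $V$ depends semialgebraically on the $N_{<t}$ earlier scales.

By (D), the case $\nu|H|>N_{<t}$ confines $W^{(t)}$ to a null set. There are finitely many choices of the discrete data, so Fubini's theorem yields (b). $\square$

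#### Step 4: Passing to the next layer

**Lemma A.2.** *Let $l<L$ and $|R|\ge n_l/2$. Let $J$ be the set of critical neurons in the front, and suppose that their limit forms depend on $u$ only. There is a move along $R$ after which layer $t$ is stable and layer $t+1$ has at most $|J|/\nu$ critical neurons.*

*Proof.* Identify $R$ with $\{1,\dots,q\}$. For $j\in J$, let $a_j$ be the pre-activation, and let $p(j)$ be the first coordinate with a nonzero coefficient in $\bar a_j$.

**Candidate moves.** Fix a sufficiently small $\eta>0$. For $s\in\{0,1\}^q$, consider the displacement $(u,-B\phi(u))$ with $u_p=(2s_p-1)\eta^p$. At this point $\bar a_j$ is nonzero, and its sign is determined by $s_{p(j)}$. So layer $t$ is stable nearby, and layer $t+1$ exists by (5).

Neurons of layer $t+1$ with scale zero are stable and can be ignored. Near the point, the pre-activation of any other neuron $i$, divided by its scale, is affine with gradient
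$$g(s)=\big(g^u(s),g^z(s)\big)=c+\sum_{j\in J}W_{ij}\,s_{p(j)}\,v_j. \tag{7}$$
Here $W=W^{(t+1)}$, the vectors $v_j=\pm\nabla a_j$ depend on neither $i$ nor $s$, and $c$ does not depend on $s$.

Restrict this affine function to the face $z=-B\phi(u)$. This gives an affine function $\psi(u)$ with slopes $g^u_p(s)-s_p\,g^z(s)\cdot B_p$. Along a subsequence, $\psi$ is zero or $\psi/\|\psi\|$ converges. Perturb the candidate point within the face so that it avoids the zeros of these finitely many limits. At the new point, $|\psi|$ is eventually at least a positive constant times $\|\psi\|$.

Let $S_i$ be the set of $s$ for which neuron $i$ is critical after the corresponding move. Only $z$ is free after that move. So for $s\in S_i$ we have $g^z(s)\ne0$ and $\|\psi\|=o(\|g^z(s)\|)$, which gives
$$g^u_p(s)=s_p\,g^z(s)\cdot B_p+o(\|g^z(s)\|)\qquad\text{for all }p. \tag{8}$$

Call $i$ *heavy* if $|S_i|\ge2^{q-\nu}$. Since $N\le2^\nu$, the sets $S_i$ of the other neurons do not cover $\{0,1\}^q$. Some move therefore leaves only heavy neurons critical. It remains to bound their number. Fix a heavy $i$.

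**A regular subset.** Write $\dim S$ for the dimension of the affine hull of $S\subseteq\{0,1\}^q$. Projection onto $\dim S$ suitable coordinates is injective on that hull, so $|S|\le2^{\dim S}$.

Choose a nonempty $S\subseteq S_i$ that maximizes $|S|(3/5)^{\dim S}$. Comparison with $S_i$ gives $(6/5)^{\dim S}\ge2^{-\nu}(6/5)^q$. Together with (4), this implies
$$\dim S\ge q-4\nu\ge2m. \tag{9}$$
If $s_p$ is not constant on $S$, then both $S\cap\{s_p=0\}$ and $S\cap\{s_p=1\}$ have dimension exactly $\dim S-1$. Otherwise, by maximality, their sizes would sum to at most $(3/5+9/25)|S|<|S|$.

**The limiting $z$-gradient is constant.** Put $\sigma=\max_{s\in S}\|g^z(s)\|$. By (8), $g/\sigma$ is bounded on $S$, and by (7) it is affine in $s$. Along a subsequence it converges on the affine hull of $S$ to an affine map $\bar g$ with $\bar g^z\not\equiv0$. With $\ell_p=\bar g^z\cdot B_p$, equation (8) becomes
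$$\bar g^u_p(s)=s_p\,\ell_p(s)\qquad(s\in S). \tag{10}$$

Choose $\dim S$ indices $p$ whose $s_p$ form coordinates on the hull. For each of them, $\bar g^u_p$ vanishes on $S\cap\{s_p=0\}$. This set affinely spans a hyperplane of the hull, so $\bar g^u_p$ is a multiple of $s_p$. By (10), $\ell_p$ is then constant on $S\cap\{s_p=1\}$, which spans the parallel hyperplane. Thus $\ell_p$ is a function of $s_p$ alone.

The linear parts of all $\ell_p$ span at most $m$ dimensions, so at most $m$ of the chosen $\ell_p$ are nonconstant. By (9), at least $m$ are constant. By (G2), $\bar g^z$ is therefore a constant vector $\lambda\ne0$.

**Constraints on the frozen row.** Let $\alpha_j$ be the sum of the $u$-components of $v_j$. Define
$$\zeta_p=\frac1\sigma\sum_{j:\,p(j)=p}W_{ij}\alpha_j,\qquad \omega_p=\frac1\sigma\big\|(\alpha_j)_{j:\,p(j)=p}\big\|.$$
Let $U$ be the span of the differences of points of $S$. Summing (10) over $p$ and using (7) gives
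$$\zeta\cdot v\longrightarrow\lambda\cdot Bv\qquad(v\in U). \tag{11}$$

Along a subsequence, there is a set $Q$ of indices on which $\omega_p$ is bounded away from zero, and outside of which $\omega_p\to0$. Outside $Q$ we then have $\zeta_p\to0$. By (11), $B$ maps the rational subspace $\{v\in U:v_Q=0\}$ into $\lambda^\perp$. By (G2), this subspace has dimension less than $m$. Hence
$$|Q|>\dim S-m\ge q-4\nu-m.$$

Let $X$ be the projection of $\operatorname{im}B^\top+U^\perp$ onto the coordinates in $Q$. Its dimension is at most $m+4\nu$. By (4), its codimension in $\mathbb R^Q$ is at least $q-8\nu-2m\ge\nu$.

By (11), the distance of $\zeta_Q$ from $X$ tends to zero. Different coordinates $\zeta_p$ involve disjoint entries of row $i$, and $\omega_p$ is bounded away from zero on $Q$. An $o(1)$ change of the row therefore achieves
$$\Big(\sum_{j:\,p(j)=p}W_{ij}\alpha_j\Big)_{p\in Q}\in X \tag{12}$$
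exactly. For fixed $\alpha$ whose groups $(\alpha_j)_{p(j)=p}$ are nonzero for all $p\in Q$, condition (12) has codimension at least $\nu$.

**Counting.** Let $H$ be the set of heavy neurons. Each has its own $Q$ and $X$, but all share the same $\alpha\in\mathbb R^J$. So $W$ lies in the closure of the union of a semialgebraic family of subspaces that has $|J|$ parameters and codimension at least $\nu|H|$. There are finitely many choices of $l$, $R$, $J$, $H$, $p(\cdot)$ and the sets $S,Q$. By (D), we have $\nu|H|\le|J|$ outside a null set. $\square$

#### Step 5: Counting layers

Start at $\xi=0$ with $l=1$, $R=I_1$ and $t=1$. Process each block as follows.

1. Apply Lemma A.1.
2. If no critical neuron remains, call the block *long*, increase $t$ by one, and apply Lemma A.1 again.
3. If $l<L$, apply Lemma A.2 and increase $t$ by one.

The condition $|R|\ge n_l/2$ holds at every application. At the end, $t$ equals $L$ plus the number of long blocks.

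The first block is long by Lemma A.1(b), since $N_{<1}=0$. If $T\le L$, this already contradicts (5).

Now let $T=L+k$ and $N\le\nu^{r+1}$. The lemmas give three facts:

- Every block after the first starts with at most $N/\nu^2\le\nu^{r-1}$ critical neurons.
- A block $l<L$ that is not long reduces this number by a factor of at least $\nu$.
- A block that starts with at most $\nu$ critical neurons is long.

If $r\ge2$, then any $r-1$ consecutive blocks contain a long one. As the first block is long, there are at least $\lceil L/(r-1)\rceil$ long blocks. This exceeds $k$, because $r-1<L/k$. So $t>T$, which contradicts (5).

If $r=1$, then $k=L$ and every block is long. The procedure ends with $t=2L=T$, with $|R|=n_L/2$, and with at most $N/\nu\le\nu$ critical neurons. One more application of Lemma A.1 makes layer $T$ stable, which again contradicts (5).

Hence $\operatorname{err}(f,W)>0$. $\square$

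### A.3 Proof of Lemma 2.3

*Statement.* For fixed $L$, a random target has a vertex with linearly many zeros per layer, except with exponentially small probability.

We use three standard facts (Pisier, 1989; Vershynin, 2012). Below, $g$ is a standard Gaussian vector and $\mathbb B$ is the Euclidean unit ball in $\mathbb R^D$.

- For $p\ge D$, the singular values of a standard Gaussian $p\times D$ matrix lie within $\sqrt D+\tau$ of $\sqrt p$, except with probability $2e^{-\tau^2/2}$.
- Urysohn's inequality: a convex body $\mathcal K\subset\mathbb R^D$ satisfies $\mathbb E\sup_{x\in\mathcal K}g\cdot x\ge\mathbb E\|g\|\,(\operatorname{vol}\mathcal K/\operatorname{vol}\mathbb B)^{1/D}$.
- A $1$-Lipschitz function of $g$ falls more than $\tau$ below its mean with probability at most $e^{-\tau^2/2}$.

*Proof.* By homogeneity, we may assume that all weights have variance $1/d$. Let $n=\lfloor\delta d\rfloor$, where $\delta\le1/(8L)$ will be chosen last. All other constants depend only on $L$.

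Delete the first $n$ neurons of every layer to obtain a *reduced* network. We will find a large linear region of it, and then a point in this region at which all deleted neurons have pre-activation zero.

**A large, well-conditioned region.** Fix an input subspace $E$ of dimension $D=\lfloor d/100\rfloor$, and draw $x_0$ uniformly from its unit ball $\mathbb B$. Let $J_l$ be the Jacobian at $x_0$ of reduced layer $l$, restricted to $E$. The map $J_0$ is the inclusion.

Condition on $x_0$ and on the earlier layers, and suppose that $J_{l-1}$ is injective. The input $J_{l-1}x_0$ of layer $l$ is then nonzero. For each weight row $a$, the sign of its pre-activation is a fair coin that is independent of $a^\top a$. So, except with probability $e^{-\Omega(d)}$, at least $d/4$ of the $d-n$ rows are active. By the first fact, with the same order of failure probability, their singular values on $J_{l-1}E$ lie in $[1/4,2]$. By induction, all $J_l$ have singular values in $[4^{-L},2^L]$.

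Let $\Omega\subseteq E$ be the set of inputs that have the same strict sign pattern as $x_0$ in the reduced network. It is an open convex cone on which layer $l$ equals $J_lx$. There are at most $2^{Ld}$ patterns. Hence, except with probability $2^{-d}$,
$$\operatorname{vol}(\Omega\cap\mathbb B)\ge2^{-(L+1)d}\operatorname{vol}\mathbb B.$$
Condition on $x_0$ and on a reduced network with all these properties.

**Vanishing of the deleted neurons.** Let $G_l$ contain the weights from reduced layer $l-1$ to the deleted neurons of layer $l$, rescaled to variance one. These matrices are independent of the conditioning. Stack the products $G_lJ_{l-1}$ into a map $G:E\to\mathbb R^{Ln}$. For unit vectors $\lambda=(\lambda_1,\dots,\lambda_L)$, put
$$F(\lambda)=\sup_{x\in\Omega\cap\mathbb B}\lambda\cdot Gx.$$
The vector $G^\top\lambda$ is Gaussian with covariance $\Sigma=\sum_l\|\lambda_l\|^2J_{l-1}^\top J_{l-1}$, whose eigenvalues lie in $[16^{-L},4^L]$. Urysohn's inequality, applied to the closure of $\Sigma^{1/2}(\Omega\cap\mathbb B)$, gives
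$$\mathbb EF(\lambda)\ge4^{-L}\,2^{-(L+1)d/D}\,\mathbb E\|g\|\ge2c_1\sqrt d.$$
By concentration, $F(\lambda)\ge c_1\sqrt d$ except with probability $e^{-c_2d}$.

Except with probability $e^{-\Omega(d)}$, we also have $\|G\|\le C_1\sqrt d$, so that $F$ is $C_1\sqrt d$-Lipschitz. The unit sphere of $\mathbb R^{Ln}$ has a net of mesh $c_1/(2C_1)$ with at most $(1+4C_1/c_1)^{Ln}$ points. For small enough $\delta$, a union bound over this net shows that $F>0$ on the whole sphere, except with probability $e^{-\Omega(d)}$.

If the convex set $G\Omega$ did not contain $0$, separation would give a unit vector $\lambda$ with $F(\lambda)\le0$. So some $x^*\in\Omega$ has $Gx^*=0$. Scale it into $(-1,1)^d$.

By induction over the layers, the deleted neurons have pre-activation zero at $x^*$ in the full network, and all other neurons behave as in the reduced one. Every layer thus has exactly $n$ zero pre-activations and at least $d/4\ge Ln$ positive ones. $\square$

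### A.4 Proof of Thm. 2.4

*Statement.* For fixed $K$, $L$ and $k$, the order $d^{1+r}$ is sufficient for all targets and necessary for random targets, each with high probability.

*Proof.* Part (i) follows from Theorem 2.1.

For (ii), restrict both networks to spatially constant inputs. With circular padding, they act as fully-connected networks whose weights are the sums of the kernel entries. The target becomes a fully-connected random target. Kernel summation is a surjective linear map, so preimages of null sets of source weights are null.

By Lemma 2.3, Theorem 2.2 applies with $\nu\ge c'd$, except with exponentially small probability. For large $d$ we have $\nu^{r+1}\le2^\nu$. The error floor is therefore positive for almost all $W$ whenever $N\le(c'd)^{r+1}$. $\square$

### A.5 Proof of Thm. 2.5

*Statement.* With repeated Gaussian filters, depth $L+1$ and size $4LKd^2$ suffice with probability at least $1-Lde^{-d/2}$.

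*Proof.* Follow Section A.1 with one group and source layers numbered $0,\dots,L$. Give layer $0$ exactly $Kd^2$ channels, layers $1,\dots,L-1$ each $4Kd^2$ channels, and layer $L$ exactly $d$ channels. The total is at most $4LKd^2$. Assign channels that share a filter to the same target channel.

The equations (2) for channels with a common filter coincide. Each system thus consists of $p=Kd$ equations and involves $4p$ independent Gaussian vectors, so the same half-space bound applies. Likewise, layer $1$ has only $d$ distinct filters. The $Kd^2$ tensors supplied by layer $0$ almost surely form a basis of $\mathbb R^d\otimes\mathbb R^{Kd}$. The choice of shifts and the union bound are unchanged. $\square$
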